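# Connected M-estimator sets on Riemannian manifolds: a characterization of Andrews' sine loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a compact Riemannian manifold, no loss function gives a unique M-functional of location for every distribution. We ask when the set of M-estimators is at least connected for every sample or, equivalently, when every local minimizer of the empirical risk is global. The loss is only assumed to be continuous, non-decreasing and zero exactly at zero. We prove that on a complete manifold with a cut point this property determines the loss. The manifold must be compact, its injectivity radius must equal its diameter $D$, and the loss must be Andrews' sine loss with tuning constant $D/\pi$. Conversely, this loss has the property on spheres and projective spaces. Granting a recently announced proof of the Blaschke conjecture, these are the only examples. On manifolds without cut points the loss must be convex, and the median and Huber losses have the property exactly when all distance functions are convex.

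## 1. Introduction

Choosing a loss function for location estimation on a manifold affects efficiency and robustness. It also affects whether the estimator is well defined, and whether a local search can be trusted to find it. We study the last two questions in the framework of Lee and Jung [15].

**Definition 1.** Let $(M,d)$ be a Riemannian manifold and $\rho$ a loss function, and write $\rho_z(m)=\rho\{d(z,m)\}$. The *risk* of a distribution $\mathbb P$ on $M$ is $F=\int\rho_z\,d\mathbb P(z)$, and the set $E$ of its minimizers is the *population M-functional*. For a sample $(x_1,\dots,x_n)$, the risk of the empirical measure is denoted by $F_n$, and its minimizer set by $E_n$.

Lee and Jung show that $E$ is non-empty for a very wide class of losses. They also show that it is a single point under convexity assumptions on $\rho$, provided that the support lies in a small ball and is suitably non-degenerate. This extends results on $L_p$ centers of mass [1, 12, 13]. The support restriction is void on Hadamard manifolds, but it is a real restriction whenever the injectivity radius is finite. Since the loss is free in their framework, it is natural to ask what a good choice of loss can achieve once the restriction is dropped.

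It cannot achieve uniqueness. Topology obstructs continuous means on compact manifolds [9]. Huckemann and Lytchak [11] recently proved that, on every non-contractible complete manifold, the distributions with several $L_p$ means are dense for each $1<p<\infty$. Non-uniqueness, however, comes in two kinds. The Fréchet means of the uniform distribution on the equator of $S^2$ are the two poles, which are separated by a ridge of the risk. The mean direction, which corresponds to $\rho(t)=1-\cos t$, never behaves in this way: its minimizer set is a point or the whole sphere. The results just cited do not distinguish the two kinds. Neither does almost sure uniqueness of sample means [3], which says nothing about local minimizers.

This article asks for which manifolds and losses the first kind never occurs. We find that, in the presence of a cut point, only one loss is possible: the sine loss of Andrews [2], with one particular tuning constant. It appears in [15] in a list of losses for which existence holds, but it is not convex and lies outside the uniqueness theory given there. To our knowledge the question has not been considered before. The closest known facts go in the sufficient direction. They are the eigenvector description of extrinsic means [6] and the theory of convex losses on Hadamard spaces [17].

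## 2. Connectedness of the set of M-functionals

Throughout, $M$ is a connected, complete, smooth Riemannian manifold without boundary, of dimension $k\ge1$ and diameter $D\in(0,\infty]$. No curvature bound is assumed. The injectivity radius $r_{\rm inj}(M)$ is finite exactly when some point of $M$ has a cut point. The loss is always subject to the following condition.

- (C1$^+$) $\rho:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, and $\rho(t)=0$ if and only if $t=0$.

This is Condition (C1) of [15], with the added requirement that the M-functional of a point mass is that point. It covers the $L_p$, Huber, Tukey, Welsch, Cauchy and log-cosh losses, as well as Andrews' sine loss
$$\rho(t)=c^2\{1-\cos(t/c)\}\,1_{t\le\pi c}+2c^2\,1_{t>\pi c}.$$

We first record that several natural substitutes for uniqueness coincide.

**Proposition 1.** *The following are equivalent.*

*(a) $E_n$ is connected for every sample.*

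*(b) For every sample, every local minimizer of $F_n$ is global.*

*(c) For every compactly supported distribution, $E$ is connected and every local minimizer of $F$ is global.*

The proof is given in Appendix A. We call the pair $(M,\rho)$ *benign* if these conditions hold. Our main result is the following.

**Theorem 1 (Rigidity).** *Suppose that $r_{\rm inj}(M)<\infty$ and that $(M,\rho)$ is benign. Then $M$ is compact, $r_{\rm inj}(M)=D$, and for some $a>0$,*
$$\rho(t)=a\{1-\cos(\pi t/D)\},\qquad 0\le t\le D. \tag{1}$$

Values of $\rho$ beyond $D$ play no role, so (1) is Andrews' loss with $c=D/\pi$, up to a constant factor. The proof is in Appendix B and has two independent parts.

- A topological argument produces a closed curve along which *every* function $\rho_z$ is a trigonometric polynomial of degree at most one. The identity $|\operatorname{grad}d(z,\cdot)|=1$ then turns into a differential equation for $\rho$. This part uses the two-piece property of Banchoff [4] and the top-set method of Kuiper [14].
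- A blow-up at two points joined by several shortest geodesics produces a risk with two wells, unless the loss is flat at their distance.

The converse is classical in substance [6]. Recall that the compact rank one symmetric spaces are the round spheres, the real, complex and quaternionic projective spaces, and the Cayley plane.

**Theorem 2 (The exceptional pairs).** *If $M$ is a compact rank one symmetric space and $\rho$ satisfies (1), then $(M,\rho)$ is benign. The set $E$ is always a point, a projective subspace, or all of $M$.*

A compact manifold with $r_{\rm inj}(M)=D$ is called a *Blaschke manifold*. All of its geodesics are closed, so a symmetric Blaschke manifold has rank one. It is also known [5, 18] that a Blaschke manifold is a round sphere or a standard real projective space, unless it is simply connected, of even dimension at least four, and has the cohomology ring of a complex, quaternionic or Cayley projective space other than a sphere. The recent preprint [16] proves the full Blaschke conjecture, which states that every Blaschke manifold is a compact rank one symmetric space. Combining these statements with Theorems 1 and 2 gives the classification.

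**Corollary 1 (Classification).** *Suppose that $r_{\rm inj}(M)<\infty$, and that $M$ is a surface, an odd-dimensional manifold, a homology sphere, a symmetric space, or not simply connected. Then $(M,\rho)$ is benign if and only if $M$ is a compact rank one symmetric space and $\rho$ satisfies (1). Granting the theorem of [16], this equivalence holds for every $M$ with $r_{\rm inj}(M)<\infty$.*

We have not verified [16]. It is used only for the last sentence of Corollary 1.

We now turn to manifolds without cut points, where convexity takes over.

**Theorem 3 (No cut points).** *Suppose that $r_{\rm inj}(M)=\infty$.*

*(a) If $(M,\rho)$ is benign, then $\rho$ is convex.*

*(b) If $\rho$ is convex and every $d(z,\cdot)$ is geodesically convex, then $(M,\rho)$ is benign.*

*(c) If $(M,\rho)$ is benign and $\rho$ is affine on some non-degenerate interval, then every $d(z,\cdot)$ is geodesically convex.*

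Part (b) is standard. Theorems 2 and 3 are proved in Appendix C. Finally, when a pair is not benign, the defect is not confined to exceptional samples.

**Corollary 2 (Persistent local minimizers).** *If $(M,\rho)$ is not benign, there is a distribution with a smooth, compactly supported density such that, almost surely under independent sampling, $F_n$ has a non-global local minimizer for all large $n$.*

**Remark.**

(a) The estimators of Theorem 2 are the extrinsic means for the standard embeddings. They include the mean direction, the principal axis, the chordal mean on $SO(3)$ and the full Procrustes mean of planar shapes. On these spaces they are the only benign M-estimators. On a compact symmetric space of rank at least two, such as a flat torus of dimension at least two or $SO(n)$ with $n\ge4$, no function of the Riemannian distance is a benign loss.

(b) By Theorems 1 and 3, a convex loss is benign only if there are no cut points, and a non-convex loss only if there are. On a Hadamard manifold, the benign losses are exactly the convex ones.

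(c) For the absolute and Huber losses, the answer is complete and does not use [16]. The pair is benign if and only if all distance functions are convex, that is, if and only if $M$ is simply connected and has no focal points.

## 3. Conclusion

We have shown that, on a manifold with a cut point, the absence of spurious local minimizers singles out Andrews' sine loss and forces the manifold to be Blaschke. For any other loss, a guarantee that local and global M-estimators agree must involve an assumption on the data, such as the support condition of [15]. Two questions are left open. The first is to identify the benign Blaschke manifolds without appealing to the Blaschke conjecture. The second is to decide which strictly convex losses are benign on a manifold that has focal points but no cut points.

## Appendix A. Proofs of Proposition 1 and Corollary 2

By a *risk function* we mean $\int\rho_z\,d\mu(z)$, where $\mu$ is a non-zero finite measure with compact support. Normalizing $\mu$ does not affect minimizers. If $\mu$ is a probability measure supported in a compact set $C$, its risk $F$ is continuous and
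$$\rho\{d(m,C)\}\le F(m)\le\sup\rho. \tag{2}$$
Hence, for $\tau<\sup\rho$, the set $\{F\le\tau\}$ is compact and lies in a compact set depending only on $C$ and $\tau$. Since $F<\sup\rho$ on the support of $\mu$, the set $E$ is non-empty and compact. Weak convergence of measures supported in $C$ implies locally uniform convergence of their risks.

A *barrier* for a continuous function $G$ on a connected manifold is a triple $(U,m_0,m_1)$ such that $U$ is open and relatively compact, $m_0\in U$, $m_1\notin\overline U$, and
$$\max\{G(m_0),G(m_1)\}<\min_{\partial U}G.$$
A barrier for $G$ is also a barrier for every function close to $G$ on $\overline U\cup\{m_1\}$. If a compact sublevel set of $G$ is disconnected, then $G$ has a barrier: take for $U$ a small neighborhood of one of the two pieces.

We prove that the conditions of Proposition 1 are also equivalent to the following one.

*(d) No risk function has a barrier.*

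**Proof of Proposition 1.** We begin with an observation.

$(*)$ *If some risk function has a non-global local minimizer, then some risk function has a disconnected minimizer set.*

Indeed, let $F\ge F(m)$ on an open neighborhood $W$ of $m$, where $m$ is not a global minimizer. The function $\{F(m)-F\}/\rho_m$ is continuous on $M\setminus W$ and positive somewhere. If $M$ is non-compact, its upper limit at infinity is at most $0$, by (2). So it attains a maximum $\lambda>0$ at some $y\notin W$. Then $F+\lambda\rho_m\ge F(m)$ on $M$. Equality holds at $y$, and within $W$ it holds only at $m$. This proves $(*)$.

Under (d), compact sublevel sets of risk functions are connected. Together with $(*)$, this gives (c). Clearly (c) implies (a) and (b). It remains to show that (a) and (b) both fail if (d) does.

Let $F$ have a barrier with open set $U$. By (2), the infima of $F$ over $\overline U$ and over $M\setminus U$ are attained. They are attained off $\partial U$, hence at local minimizers. If both are global, the minimizer set is disconnected. Otherwise $(*)$ applies. In either case there is a compactly supported distribution $\mathbb P$ whose set $E$ is disconnected. Choose a barrier $(U,m_0,m_1)$ for its risk with $m_0,m_1\in E$.

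Let $C$ be a compact set containing the support of $\mathbb P$ and a path from $m_0$ to $m_1$. For a distribution $Q$ on $C$ with risk $F_Q$, put
$$\delta(Q)=\inf_{\overline U}F_Q-\inf_{M\setminus U}F_Q.$$
By (2), $\delta$ is weakly continuous at every $Q$ for which $(U,m_0,m_1)$ is a barrier.

Fix a small rational $\epsilon>0$ and let $Q_z=(1-\epsilon)\mathbb P+\epsilon\delta_z$ for $z\in C$. All of these measures have the barrier $(U,m_0,m_1)$. Since $\rho_{m_0}$ is bounded away from zero off $U$, and $\rho_{m_1}$ is bounded away from zero on $\overline U$, we have $\delta(Q_{m_0})<0<\delta(Q_{m_1})$.

These properties persist when $\mathbb P$ is replaced by a sufficiently close empirical measure on $C$, and then each $Q_z$ is an empirical measure. For $Q_{m_1}$, the minimizer over $\overline U$ is local but not global, so (b) fails. For some $z$ on the path we have $\delta(Q_z)=0$. The minimizer set of this $Q_z$ meets both sides of $\partial U$ but not $\partial U$ itself, so (a) fails. $\square$

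**Proof of Corollary 2.** For $Q=Q_{m_1}$, formed from the original $\mathbb P$ above,
$$F_Q(m_1)<\min_{\overline U}F_Q<\min_{\partial U}F_Q.$$
These inequalities yield a non-global local minimizer in $U$. They persist under weakly small perturbations supported in a fixed compact set. So they hold for a smoothing of $Q$, and almost surely for its empirical measures when $n$ is large. $\square$

## Appendix B. Auxiliary lemmas and a proof of Theorem 1

In this appendix $(M,\rho)$ is benign. Thus risk functions have no barriers, and their compact sublevel sets are connected. The empty set counts as connected.

We use the following elementary fact. Let $G\ge0$ and $g$ be continuous functions on a metric space $A$, and let $\tau\in\mathbb R$. Then
$$\{G=0\}\cap\{g\le\tau\}=\bigcap_{\epsilon>0}\{G+\epsilon(g-\tau)\le0\}, \tag{3}$$
and the sets on the right shrink as $\epsilon\downarrow0$. If they are compact and connected for small $\epsilon$, then so is the set on the left.

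We also use two standard facts from Riemannian geometry.

- **(F1)** The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$ [7].
- **(F2)** Let $\ell=d(x,y)>0$. Let $\Sigma\subset T_xM\times T_yM$ be the compact set of pairs $(\gamma'(0),-\gamma'(\ell))$, where $\gamma$ runs over the unit-speed minimizing geodesics from $x$ to $y$. Put $h_\Sigma(\eta)=\max_{\zeta\in\Sigma}\langle\zeta,\eta\rangle$. Then, as $\epsilon\downarrow0$ and uniformly for bounded $(w,w')$,
$$d(\exp_x\epsilon w,\exp_y\epsilon w')=\ell-\epsilon h_\Sigma(w,w')+o(\epsilon).$$
This is the first variation formula [8, Section 4.5], applied to the distance from the diagonal of $M\times M$.

**Lemma 1.** *The loss $\rho$ is strictly increasing on $[0,D)$, and*
$$\rho(s)+\rho(t)\ge2\rho\{(s+t)/2\}\qquad\text{whenever }s,t\ge0\text{ and }s+t\le D. \tag{4}$$
*In particular, $\rho$ is convex on $[0,D/2)$.*

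**Proof.** Suppose that $\rho$ is constant near some $t\in(0,D)$, and choose $x,m$ with $d(x,m)=t$. Then $m$ is a non-global local minimizer of $\rho_x$, which is impossible.

Next, suppose that (4) fails. Choose $x,y$ with $d(x,y)=s+t$, and let $F=\rho_x+\rho_y$. The sublevel set $\{F\le\rho(s)+\rho(t)\}$ is compact by (2). It contains points of a minimizing geodesic at which $d(x,\cdot)-d(y,\cdot)$ equals $s-t$ and $t-s$. It contains no point equidistant from $x$ and $y$, because $F\ge2\rho\{(s+t)/2\}$ at such points. So it is disconnected, a contradiction. $\square$

A *top set* of a compact set in Euclidean space is the set of maximizers on it of a linear function. An *iterated top set* is obtained by repeating this operation finitely many times.

**Lemma 2.** *Every compact set $\Sigma\subset\mathbb R^N$ with at least two points has an iterated top set $\Sigma'$ that has at least two points and contains the relative boundary of its convex hull. If such a $\Sigma'$ lies on a round sphere, then it is the whole intersection of that sphere with its affine hull.*

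**Proof.** A proper top set has smaller affine dimension. So we can pass to an iterated top set $\Sigma'$ with at least two points, all of whose proper top sets are singletons. A proper supporting hyperplane meets $\operatorname{conv}\Sigma'$ in the convex hull of a top set, hence in a single point of $\Sigma'$. This proves the first assertion.

For the second, consider a ray in the affine hull issuing from a relative interior point of $\operatorname{conv}\Sigma'$. It meets the sphere exactly once. It also meets the relative boundary, which is contained in $\Sigma'$ and hence in the sphere. $\square$

The next lemma is the first of the two main steps.

**Lemma 3.** *Suppose that $k\ge2$, or that $\rho$ is $C^2$ with $\rho''>0$ near zero. If $\rho$ has finite, positive left and right derivatives at $\ell=d(x,y)>0$, then exactly one minimizing geodesic joins $x$ and $y$.*

**Proof.** Suppose that the set $\Sigma$ in (F2) has at least two points.

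*Step 1: blow-up.* By Lemma 1, there are arbitrarily small $t_0>0$ at which
$$\rho(t_0+s)=\rho(t_0)+ps+\tfrac12qs^2+o(s^2),\qquad p>0,\ q\ge0.$$
When $k=1$, we have $q>0$ by assumption. Let $e_1,\dots,e_k$ be an orthonormal basis of $T_xM$, and put $z_i^\pm=\exp_x(\pm t_0e_i)$. For small $t_0$, the Hessian $S_i^\pm$ of $d(z_i^\pm,\cdot)$ at $x$ is positive semidefinite with kernel $\mathbb Re_i$. Hence the form
$$H(w,w)=\sum_{i,\pm}\{qw_i^2+pS_i^\pm(w,w)\}$$
is positive definite.

Given $v\in T_xM$ and finitely many $a_j>0$ and $w_j'\in T_yM$, consider for small $\epsilon>0$ the risk function
$$F_\epsilon=\sum_{i,\pm}\Big(1\pm\frac{\epsilon v_i}{2p}\Big)\rho_{z_i^\pm}+\epsilon\sum_ja_j\,\rho_{\exp_y(\epsilon w_j')}.$$
Call a function of the form $\beta(s)=b_+\max(s,0)+b_-\min(s,0)$, with $b_\pm>0$, a *hinge*. Let $\beta$ be the hinge whose slopes are the one-sided derivatives of $\rho$ at $\ell$. By (F2), after subtracting constants, $\epsilon^{-2}F_\epsilon(\exp_x\epsilon w)$ converges locally uniformly to
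$$\tfrac12H(w,w)-\langle v,w\rangle+\sum_ja_j\,g(w,w_j'), \tag{5}$$
where $g=\beta(-h_\Sigma)$. A barrier for (5) would give one for $F_\epsilon$.

Call a continuous function $g$ on $T_xM\times T_yM$ *admissible* if (5) has no barrier for any choice of $v$, $a_j$ and $w_j'$. We have shown that $\beta(-h_\Sigma)$ is admissible. Admissibility is preserved by translating the argument, adding affine functions, multiplying by positive constants, and taking locally uniform limits.

*Step 2: reduction to a sphere.* Let $\Sigma_\xi$ be the top set of $\Sigma$ in a direction $\xi$. As $L\to\infty$,
$$h_\Sigma(L\xi+\eta)-Lh_\Sigma(\xi)\to h_{\Sigma_\xi}(\eta)$$
locally uniformly in $\eta$. Hence $\tilde\beta(-h_{\Sigma_\xi})$ is admissible for some hinge $\tilde\beta$. Here $\tilde\beta=\beta$ if $h_\Sigma(\xi)=0$, and $\tilde\beta$ is linear otherwise.

The set $\Sigma$ lies on the sphere of radius $\sqrt2$ about the origin. Iterating and using Lemma 2, we obtain a subset $\Sigma'\subset\Sigma$ with at least two points, equal to the intersection of that sphere with an affine subspace $\mathcal A$, such that $\tilde\beta(-h_{\Sigma'})$ is admissible for some hinge $\tilde\beta$.

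If $0\in\mathcal A$, then $h_{\Sigma'}\ge0$, so only one slope of $\tilde\beta$ is involved. If $0\notin\mathcal A$, we repeat the argument with a direction $\xi$ satisfying $\langle\xi,\cdot\rangle=1$ on $\mathcal A$. This leaves $\Sigma'$ unchanged and makes the hinge linear. In both cases $-h_{\Sigma'}$ is admissible.

Write
$$\Sigma'=\{\zeta+(A\omega,A'\omega):\omega\in\mathbb R^r,\ |\omega|=1\},$$
where $r=\dim\mathcal A\ge1$ and the linear map $(A,A')$ is injective. A geodesic is determined by its velocity at either end. Comparing $\omega$ with $-\omega$ therefore shows that $A$ and $A'$ are each injective. Now $h_{\Sigma'}(w,w')$ equals $|A^\top w+A'^\top w'|$ plus a linear function, and $A'^\top$ is onto $\mathbb R^r$. Hence no function
$$G(w)=\tfrac12H(w,w)-\sum_ja_j\,|A^\top w-p_j|,\qquad a_j>0,\ p_j\in\mathbb R^r, \tag{6}$$
has a barrier.

*Step 3: two wells.* By the singular value decomposition, and after rescaling the $a_j$ and $p_j$, we may choose coordinates in which $H(w,w)=|w|^2$ and
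$$A^\top w=(w_1,s_2w_2,\dots,s_rw_r),\qquad 0<s_i\le1.$$
If $r=1$, the function $\frac12|w|^2-|w_1|$ is of the form (6) and has exactly two minimizers.

If $r\ge2$, let the $p_j$ be the points $\pm\frac12e_2,\dots,\pm\frac12e_r$ of $\mathbb R^r$, with equal weights summing to one. By the Cauchy–Schwarz inequality,
$$G(w)\ge\tfrac12|w|^2-\sqrt{|A^\top w|^2+\tfrac14}\ \ge\ \tfrac12|w|^2-\sqrt{|w|^2+\tfrac14}\ \ge\ -\tfrac58.$$
The first inequality is an equality exactly when all the distances $|A^\top w-p_j|$ agree, that is, when $w_2=\dots=w_r=0$. Given this, the second is an equality exactly when $w=(w_1,0,\dots,0)$. The third then requires $w_1=\pm\sqrt3/2$.

So in both cases a function of the form (6) has exactly two minimizers. It therefore has a barrier, a contradiction. $\square$

The second main step produces a circle on which all the functions $\rho_z$ are affine.

**Lemma 4.** *If $M$ is compact, there are a continuous injection $\sigma:\mathbb R/2\pi\mathbb Z\to M$, functions $a_0,a_1,a_2$ on $M$, and a constant $\kappa>0$ such that, for all $z$, $\theta$ and $\theta'$,*
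$$\rho\{d(z,\sigma(\theta))\}=a_0(z)+a_1(z)\cos\theta+a_2(z)\sin\theta, \tag{7}$$
$$\rho\{d(\sigma(\theta),\sigma(\theta'))\}=\kappa\{1-\cos(\theta-\theta')\}. \tag{8}$$

**Proof.** Let $(z_i)_{i\ge1}$ be dense in $M$. Let $V$ be the linear span of the constants and the functions $\rho_{z_i}$. The space $V$ separates points, and every $\rho_z$ is a uniform limit of elements of $V$.

Call a non-empty compact set $A\subset M$ a *two-piece set* if $A\cap\{g\le\tau\}$ is connected for all $g\in V$ and $\tau\in\mathbb R$. By (3), the minimizer set of an element of $V$ on a two-piece set is again a two-piece set. So is the intersection of a chain of two-piece sets.

*Step 1: a two-piece set with at least two points.* We use a homotopy argument of the kind found in [9, 11]. Let $\mathbb P_0=\sum_i2^{-i}\delta_{z_i}$, and consider the distributions $(1-s)\delta_x+s\mathbb P_0$ for $(x,s)\in M\times[0,1]$. If each had a unique M-functional, it would depend continuously on $(x,s)$, by compactness. This would be a homotopy from the identity of $M$ to a constant map, which is impossible for a closed manifold.

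So one of these distributions, necessarily with $s>0$, has a minimizer set $A_0$ with at least two points. Let $F$ be its risk. Every $z_i$ is an atom. Hence, for each $g\in V$ and all small $\epsilon>0$, the function $F+\epsilon g$ is a risk function up to an additive constant. By (3) with $G=F-\min F$, the set $A_0$ is a two-piece set.

*Step 2: reduction to finite dimension.* Fix distinct $m_0,m_1\in A_0$. No point $m\in M$ satisfies $g(m)=\frac12\{g(m_0)+g(m_1)\}$ for all $g\in V$. Otherwise this identity would extend to $g=\rho_m$, for which the left side is zero and the right side is positive. By compactness, there is a map $\Phi:M\to\mathbb R^N$ with components in $V$ such that
$$p:=\tfrac12\{\Phi(m_0)+\Phi(m_1)\}\notin\Phi(M).$$

Consider the two-piece sets $A$ with $p\in\operatorname{conv}\Phi(A)$. This family contains $A_0$. By compactness, it is closed under intersections of chains. Zorn's lemma gives a minimal member $A$, which has at least two points because $p\notin\Phi(M)$.

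The point $p$ lies in the relative interior of $\operatorname{conv}\Phi(A)$, since otherwise a supporting hyperplane at $p$ would cut out a smaller member. For $g\in V$, define on $\operatorname{conv}\Phi(A)$ the convex function
$$\hat g(u)=\min\{t:(u,t)\in\operatorname{conv}(\Phi,g)(A)\}.$$
It has an affine minorant $l$ with $l(p)=\hat g(p)$. In particular, $g-l\circ\Phi\ge0$ on $A$.

The point $(p,\hat g(p))$ is a convex combination of points $(\Phi,g)(m)$ with $m\in A$, and $g-l\circ\Phi$ must vanish at each of those $m$ that has positive weight. So the zero set of $g-l\circ\Phi$ in $A$ belongs to our family, and by minimality it equals $A$. Thus $g=l\circ\Phi$ on $A$.

It follows that $\Phi$ is injective on $A$. We identify $A$ with $\Phi(A)$. Then the restrictions to $A$ of the elements of $V$ are exactly the affine functions. Passing to limits, every $\rho_z$ is affine on $A$.

*Step 3: a round sphere.* Let $A'$ be the iterated top set of $A$ given by Lemma 2. It is a two-piece set, hence connected. Identify its affine hull with $\mathbb R^r$.

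The kernel $K(\xi,\eta)=\rho\{d(\xi,\eta)\}$ on $A'\times A'$ is symmetric and affine in each variable. Expanding both variables in an affine basis contained in $A'$ gives
$$K(\xi,\eta)=l(\xi)+l(\eta)-2Q(\xi,\eta),$$
with $l$ affine and $Q$ symmetric and bilinear. Since $K$ vanishes on the diagonal, $Q(\xi,\xi)=l(\xi)$ on $A'$. Therefore
$$K(\xi,\eta)=Q(\xi-\eta,\xi-\eta),\qquad \xi,\eta\in A'.$$

The set $A'$ contains the boundary of a convex body in $\mathbb R^r$, so its chords point in every direction. As $K>0$ off the diagonal, $Q$ is positive definite. The equation $Q(\xi,\xi)=l(\xi)$ now defines a round sphere for the inner product $Q$. By Lemma 2, $A'$ is this whole sphere. Since $A'$ is connected, $r\ge2$. Any great circle of $A'$, parametrized by angle, satisfies (7) and (8). $\square$

We can now prove the main theorem.

**Proof of Theorem 1.**

**Case I ($M$ is non-compact).** Since $M$ has a cut point, it is not the real line, so $k\ge2$. By Lemma 1, $\rho$ is convex and strictly increasing on $[0,\infty)$. It thus has finite, positive one-sided derivatives at every $\ell>0$. By Lemma 3, all minimizing geodesics are unique. By (F1), there are no cut points. So this case does not occur.

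**Case II ($M$ is compact).** Let $\sigma$ be as in Lemma 4, and write
$$f_\theta=\rho_{\sigma(\theta)}=a_0+a_1\cos\theta+a_2\sin\theta.$$

*Step 1: a differential equation for $\rho$.* The monotone function $\rho$ is differentiable almost everywhere, and cut loci have volume zero. Using polar coordinates, we see that each $f_\theta$ is differentiable almost everywhere on $M$. The functions $a_0,a_1,a_2$ are linear combinations of $f_0$, $f_{\pi/2}$ and $f_\pi$. Hence there is a dense set $M_0\subset M$ at whose points all the $f_\theta$ are differentiable.

Let $z\in M_0$ and $t=d(z,\sigma(\theta))>0$. For $0<\epsilon<t$, the minimum of $f_\theta$ over the closed $\epsilon$-ball about $z$ is $\rho(t-\epsilon)$. By differentiability, this minimum also equals $\rho(t)-\epsilon|\operatorname{grad}f_\theta(z)|+o(\epsilon)$. Thus $\rho$ has a left derivative at $t$, and
$$\rho_-'(t)=|\operatorname{grad}f_\theta(z)|. \tag{9}$$

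For any $z\in M$, let $I_z$ be the open interval between the minimum and the maximum of $\theta\mapsto d(z,\sigma(\theta))$. Suppose that $z\in M_0$ and $I_z\ne\emptyset$. Then
$$f_\theta(z)=a_0(z)+b\cos(\theta-\theta_z)$$
for some $b>0$ and some $\theta_z$. The function $\theta\mapsto|\operatorname{grad}f_\theta(z)|^2$ is a trigonometric polynomial of degree at most two. By (9) and the strict monotonicity of $\rho$, it is even in $\theta-\theta_z$. It is therefore a polynomial of degree at most two in $\cos(\theta-\theta_z)$, and hence in $f_\theta(z)$. In other words, for some polynomial $\Psi_z$ of degree at most two,
$$\rho_-'(t)^2=\Psi_z\{\rho(t)\},\qquad t\in I_z.$$
A continuous function with a continuous left derivative is $C^1$. So $\rho$ is $C^1$ on $I_z$.

The endpoints of $I_z$ depend continuously on $z$, so
$$J:=\bigcup_{z\in M}I_z=\bigcup_{z\in M_0}I_z.$$
Taking $z=\sigma(0)$ shows that the open set $J$ has a component of the form $(0,L)$. The polynomials $\Psi_z$ belonging to overlapping intervals coincide. Hence $(\rho')^2=\Psi(\rho)$ on $(0,L)$ for a single polynomial $\Psi$ of degree at most two.

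Since $\rho$ is strictly increasing, $\Psi\not\equiv0$, and $\rho'$ has at most two zeros in $(0,L)$. Away from them $\rho''=\frac12\Psi'(\rho)$, and this extends across them because $\rho'$ is continuous. Thus, for some constants $\alpha$ and $\lambda$,
$$\rho''=\alpha+\lambda\rho\quad\text{on }(0,L). \tag{10}$$
In particular, $\rho$ agrees on $[0,L]$ with an entire function.

*Step 2: three candidates.* Near any point of $\sigma$, the distances from $k$ suitably chosen nearby points $y_1,\dots,y_k$ form a smooth chart. The coordinates of $\sigma(\theta)$ in this chart are $\rho^{-1}\{f_\theta(y_i)\}$. They are smooth in $\theta$, because $\rho$ is smooth with positive derivative at small positive arguments. So $\sigma$ is smooth.

After shifting $\theta$, we may assume that $R=|\sigma'(0)|>0$. By (8),
$$\rho\{R|\theta|+o(\theta)\}=\kappa(1-\cos\theta).$$
Hence $\rho'(0)=0$ and $\rho''(0)>0$. By (10), on $[0,L]$ the loss is a positive multiple of
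$$t^2,\qquad\cosh(\omega t)-1,\qquad\text{or}\qquad1-\cos(\omega t), \tag{11}$$
for some $\omega>0$. In particular, Lemma 3 is now available in every dimension.

*Step 3: the cosine is the only survivor.* Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=\sigma(0)$ and $\gamma'(0)=\sigma'(0)/R$. Let $t_*\le D$ be its cut time. Since $d(\sigma(\theta),\gamma(R\theta))=o(\theta)$, we have for $0<t\le t_*$
$$d(\gamma(t),\sigma(\theta))=t-R\theta+o(\theta)\qquad\text{as }\theta\downarrow0. \tag{12}$$
If $t<t_*$, then $d(\gamma(t),\cdot)$ is smooth near $\sigma(0)$, so (12) also holds as $\theta\uparrow0$. It follows that $t\in I_{\gamma(t)}$ for all $0<t<t_*$. Hence $L\ge t_*$.

Suppose that $\rho_-'(t_*)>0$, and let $z=\gamma(t_*)$. By (12), the smooth function $\theta\mapsto f_\theta(z)$ has the non-zero derivative $-R\rho_-'(t_*)$ at $0$. It thus takes values on both sides of $\rho(t_*)$. So $t_*\in I_z$ and $L>t_*$. Consequently $\rho$ is smooth with positive derivative near $t_*$. But by (F1), there are points near $z$ that are joined to $\sigma(0)$ by two minimizing geodesics. This contradicts Lemma 3.

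Therefore $\rho_-'(t_*)=0$. Among the functions (11), only the last can satisfy this, and monotonicity forces $\omega t_*=\pi$. After rescaling the metric and the loss, we may assume that $t_*=\pi$ and that $\rho(t)=1-\cos t$ on $[0,\pi]$.

*Step 4: diameter and injectivity radius.* If $D>\pi$, choose $0<s<\min\{\pi,D-\pi\}$. Then
$$\rho(s)+\rho(\pi)=2+2\sin^2(s/2)<2+2\sin(s/2)=2\rho\{(s+\pi)/2\},$$
contrary to (4). So $D=\pi$, which proves (1).

Finally, $\rho'>0$ on $(0,\pi)$. By Lemma 3, points at distance less than $\pi$ are joined by a unique minimizing geodesic. By (F1), no point has a cut point at distance less than $\pi$. Hence $r_{\rm inj}(M)=\pi=D$. $\square$

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Normalize so that $D=\pi$ and $\rho(t)=1-\cos t$. On the unit sphere, $F(m)=1-\langle\bar x,m\rangle$, where $\bar x=\int x\,d\mathbb P(x)$. So $E$ is a point if $\bar x\ne0$, and the whole sphere otherwise.

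Identify a projective space with the set of Hermitian idempotent matrices of trace one over the relevant division algebra. These are $3\times3$ matrices in the Cayley case. With the trace inner product, $\langle x,m\rangle=\cos^2\{d(x,m)/2\}$. Hence
$$F(m)=2-2\langle\bar x,m\rangle.$$
By the spectral theorem, which holds in all these Jordan algebras [10], $\bar x=\sum_i\lambda_ie_i$ for orthogonal idempotents $e_i$ of trace one that sum to the identity. The numbers $\langle e_i,m\rangle$ are non-negative and sum to one. So $E=\{m:\langle e,m\rangle=1\}$, where $e$ is the sum of those $e_i$ for which $\lambda_i$ is largest. This is the projective subspace determined by $e$, and it is connected. $\square$

**Proof of Theorem 3.** Here $D=\infty$, so (a) follows from Lemma 1. In (b), every risk function is geodesically convex, so its minimizer set is connected.

For (c), let $\rho$ be affine near $t_0>0$. By Lemma 1, $\rho$ is convex and strictly increasing. It is therefore unbounded, and all sublevel sets of risk functions are compact. Let $\gamma$ be any unit-speed geodesic. It is globally minimizing. Put
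$$x=\gamma(-t_0),\qquad y=\gamma(t_0),\qquad F=\rho_x+\rho_y.$$
By convexity and the triangle inequality, $F\ge2\rho(t_0)$, and equality can hold only on the segment from $x$ to $y$. Thus the minimizer set of $F$ is $\gamma(I)$, where $I$ is a compact interval containing $0$ in its interior.

On $I$, the convex functions $\rho_x\circ\gamma$ and $\rho_y\circ\gamma$ have a constant sum. So they are affine, with opposite non-zero slopes.

Fix $z\in M$. Apply (3) with $G=F-2\rho(t_0)$ and $g=\rho_z+b\rho_x+b'\rho_y$, where $b,b'\ge0$. It shows that the sum of $\rho_z\circ\gamma$ and an arbitrary affine function has connected sublevel sets on $I$. Hence $\rho_z\circ\gamma$ is convex on $I$. Since $\gamma$ was arbitrary, $\rho_z$ is geodesically convex.

The function $d(z,\cdot)$ is smooth away from $z$, and its gradient lies in the kernel of its Hessian. Suppose that the Hessian were negative in some direction orthogonal to the gradient. Then $\rho_z$ would have a strict local maximum along the geodesic in that direction, contrary to convexity. So the Hessian is positive semidefinite away from $z$. Along unit-speed geodesics through $z$, the distance from $z$ is an absolute value function, which is convex. Therefore $d(z,\cdot)$ is geodesically convex. $\square$
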